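# On the Identifiability of Symmetries from Unlabelled Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetry discovery and latent action learning both try to recover transformations from observations made before and after they are applied. We ask whether such pairs determine an unknown continuous group and its nonlinear action when no transformation is ever labelled. We show that they do, for every connected Lie group acting freely and properly, provided that the cost of the transformations is generic. The result allows an unknown drift and a state-dependent policy, such as that of an entropy-regularized optimal agent, and it recovers every hidden action up to one global relabelling. For compact groups and state-independent transformations we also allow arbitrary stabilizers. There the pairs generically determine the 2-closure of the group, as the least closure among all models that fit the data, and the closure cannot be dispensed with.

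## 1 INTRODUCTION

Learning a Lie group from pairs of observations is an old problem in unsupervised learning (Rao and Ruderman, 1998; Cohen and Welling, 2014). It underlies symmetry-based disentanglement, which asks for a representation that is equivariant to the transformations of the world (Higgins et al., 2018). It also arises in latent action models, which infer the actions of an agent from consecutive video frames (Schmidt and Jiang, 2024; Bruce et al., 2024). In each case we would like to know whether a model that fits the pairs has found the true transformations.

Caselles-Dupré et al. (2019) showed that still observations are insufficient, and proposed transitions labelled with the action taken. Later guarantees keep these labels (Keurti et al., 2023; Marchetti et al., 2023) or require the same unknown transformation to be repeated (Miyato et al., 2022; Koyama et al., 2024). Lachapelle (2025) identifies unlabelled actions when there are finitely many of them. Zimmermann et al. (2021) fix the latent geometry and the form of the transition law, and Soleymani et al. (2026) discover an invariance group inside a known finite group. Closest in scope, Ahuja et al. (2022) show that the ambiguity in a latent dynamical system consists of the maps that carry its mechanisms to other permitted mechanisms. This leaves the task of determining those maps when the group, its action and the policy are all unknown.

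The difficulty is specific to continuous groups. Finitely many actions place the pairs on separate sheets, so much can be read from the support of their distribution. For a continuous group the sheets merge. The support may then reveal only the orbits, and many different groups have the same orbits.

We show that the density on the support resolves this ambiguity. To our knowledge, this is the first identifiability theorem for an unknown Lie group and its nonlinear action from unlabelled pairs alone. The competing model may use a group of any dimension and a policy of any finite width, and it need not be generic.

Our proofs use several existing ideas. Matching the supports of two pair distributions is the first step in weakly supervised causal representation learning (von Kügelgen et al., 2021; Brehmer et al., 2022; Li et al., 2025). Generic identifiability through an overdetermined equation for a log-density goes back to Hoyer et al. (2008), and our use of polynomial perturbations follows Sauer et al. (1991).

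Section 2 describes the model and two notions of identifiability. Section 3 states the results and outlines their proofs, and Section 4 discusses their uses and limits. Complete proofs are in the appendix.

## 2 PROBLEM FORMULATION

### 2.1 DATA GENERATING PROCESS

Observations lie on a connected smooth manifold $X$. A model $\theta$ consists of a Lie group $G$ acting on $X$, a *drift* $F:X\to X$, a distribution $\nu$ on $X$ and a *policy* $\pi$. It generates

$$x\sim\nu,\qquad g\sim\pi(\cdot\mid x),\qquad y=g\cdot F(x). \tag{1}$$

We observe only the law $P_\theta$ of $(x,y)$. Classical symmetry discovery is the case $F=\mathrm{id}$. Nonlinear decoders are included, since a diffeomorphism from a latent space onto $X$ carries any latent action and drift to $X$.

Some restriction on the policy is necessary (Section 3.4). We fix a countable family of smooth functions $\Phi:\mathbb R^{3r}\to\mathbb R$, with $r$ arbitrary, and call them *heads*.

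**Definition 2.1 (Finite width).** A policy has *width* $r$ if it has a density with respect to right Haar measure that vanishes outside an open set $\Omega\subseteq X\times G$ and, on $\Omega$, satisfies

$$\log\pi(g\mid x)=-c(g)+\Phi\big(u(x),\,u(g\cdot F(x)),\,w(g)\big). \tag{2}$$

Here $\Phi$ is a head. The *cost* $c:G\to\mathbb R$, the *state features* $u:X\to\mathbb R^r$ and the *action features* $w:G\to\mathbb R^r$ are arbitrary smooth functions.

None of these ingredients is known to the learner. One countable family of heads covers all of the following, whenever the functions involved are smooth.

1. *State-independent transformations.* Take the second term of (2) to be constant.
2. *Entropy-regularized optimal agents.* With state reward $\varrho$, action cost $c$, discount $\beta$ and value function $V$, the optimal policy is $\log\pi(g\mid x)=-c(g)+\varrho(x)-V(x)+\beta V(g\cdot F(x))$. It has width two for every reward.
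3. *Mixtures of hidden demonstrators.* For $\pi(g\mid x)=\sum_l p_l(x)m_l(g)$ with positive factors, take $c=-\log m_1$, $u_l=\log p_l$, $w_l=\log(m_l/m_1)$ and a log-sum-exp head.
4. *Neural energy models.* The head can be any finite network with a fixed smooth activation. Its weights become constant coordinates of $u$, and the log-normalizer becomes one more coordinate.

### 2.2 IDENTIFIABILITY UP TO EQUIVALENCE

We mark the ingredients of a competing model $\theta'$ with primes and write its action as $g'*x$. No data can reveal the names of the group elements, or whether a constant transformation belongs to the action or to the drift.

**Definition 2.2 (Equivalence).** We write $\theta'\sim\theta$ if there are a Lie group isomorphism $\alpha:G'\to G$ and an element $\delta\in G$ such that

$$g'*x=\alpha(g')\cdot x,\qquad F'(x)=\delta\cdot F(x)\qquad\text{for all }g',x,$$

and $(x,\alpha(g')\delta)$ under $\theta'$ has the law of $(x,g)$ under $\theta$. We call $\theta$ *identifiable* in a class of models if every $\theta'$ in the class with $P_{\theta'}=P_\theta$ satisfies $\theta'\sim\theta$.

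Neither $\alpha$ nor $\delta$ depends on the state. A learned action therefore has the same meaning everywhere, including on orbits that no transition connects.

### 2.3 IDENTIFIABILITY UP TO CLOSURE

When points have nontrivial stabilizers, a pair no longer determines the transformation, even if the action is known. We then use a notion from permutation group theory (Wielandt, 1969).

**Definition 2.3 (2-closure).** The *2-closure* $G^{(2)}$ is the group of bijections $f$ of $X$ such that, for all $x,y\in X$, some $g\in G$ satisfies $(f(x),f(y))=(g\cdot x,g\cdot y)$. We write $\theta\preceq\theta'$ if $G^{(2)}\subseteq G'^{(2)}$. Equivalently, every $G$-orbit in $X\times X$ lies in a $G'$-orbit.

A larger group can always imitate a smaller one by never using its extra elements. As in the order-theoretic definition of Li et al. (2025), we therefore ask for the true model to lie below every model that fits the data.

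**Lemma 2.1.** *If some $x_0\in X$ has trivial stabilizer, then $G^{(2)}=G$.*

*Proof.* Let $f\in G^{(2)}$. Exactly one $g$ satisfies $f(x_0)=g\cdot x_0$. Applying the definition to $(x_0,y)$ gives $f(y)=g\cdot y$ for every $y$. ∎

## 3 IDENTIFIABILITY RESULTS

### 3.1 PRELIMINARIES

**Free and proper actions.** An action is *free* if all stabilizers are trivial, and *proper* if $(x,g)\mapsto(x,g\cdot x)$ is a proper map. For a smooth action with both properties, this map is an embedding onto a closed submanifold $E\subseteq X\times X$, and $X\to X/G$ is a submersion (Lee, 2013, Chapter 21). We write $\kappa:E\to G$ for the smooth map given by $\kappa(x,g\cdot x)=g$.

**Generic costs.** We give $C^\infty(G)$ the topology of uniform convergence of all derivatives on compact sets. A property is *generic* if it fails only on a meagre set, that is, a countable union of nowhere dense sets.

**Fourier coefficients.** For compact $G$, a function $m$ and a unitary representation $\rho$, we put $\hat m(\rho)=\int m(g)\rho(g)\,dg$, using normalized Haar measure.

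### 3.2 MAIN RESULTS

#### 3.2.1 IDENTIFIABLE GROUP, ACTION AND POLICY

Let $\Theta$ be the class of models on $X$ that satisfy the following assumptions.

1. *Free action:* $G$ is a connected Lie group acting smoothly, freely and properly.
2. *Nondegenerate drift:* $F$ is smooth, and its differential is invertible on a dense set.
3. *Coverage:* the laws of $x$ and of $y$ both have full support in $X$.
4. *Finite width:* the policy satisfies Definition 2.1 for some $r$.

**Theorem 3.1.** *Fix a connected Lie group $G$ of dimension $d\ge1$, a head $\Phi$ and action features $w$.*

*(i) For generic $c\in C^\infty(G)$, every model in $\Theta$ with these ingredients and cost $c$ is identifiable in $\Theta$.*

*(ii) Let $r$ be at least the width of $\Phi$, and put*

$$N=2\big(d(r+1)+(2r+1)(r+2)\big)+1,\qquad D=(r+2)N^2.$$

*Let $c_0\in C^\infty(G)$ be arbitrary, and let $\iota$ be a smooth embedding of $G$ in a Euclidean space. For Lebesgue-almost every polynomial $Q$ of degree at most $D$, every such model with cost $c_0+Q\circ\iota$ is identifiable among the models in $\Theta$ of width at most $r$.*

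The exceptional costs do not depend on $X$, the action, $F$, $\nu$, $\Omega$ or $u$. This matters for optimal agents, whose state features depend on $c$ through the value function. One generic cost works for all rewards at once.

**Example 3.1 (Additive latent actions).** Let a latent state $z\in\mathbb R^n$ move to $f(z)+(a,0)$, where $a\in\mathbb R^d$, and let it be observed through a diffeomorphism $\psi$. Under Theorem 3.1, any other model of this form in $\Theta$ with the same pair law has $d'=d$ and actions related by $a=La'+\delta$, with $L$ invertible. The map $h=\psi^{-1}\circ\psi'$ satisfies $h(z+(a',0))=h(z)+(La',0)$. When $d=n$, the latent state is therefore identified up to an affine map. No independence between coordinates is assumed.

**Example 3.2 (Genericity is needed).** A robot has position and heading $(p,\phi)\in\mathbb R^2\times S^1$. Let $F=\mathrm{id}$, let $R_\phi$ be rotation by $\phi$, and compare

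$$(a,\omega)\cdot(p,\phi)=(p+a,\ \phi+\omega),\qquad (a,\omega)*(p,\phi)=(p+R_\phi a,\ \phi+\omega).$$

The first family of maps is the abelian group $\mathbb R^2\times S^1$. The second is isomorphic to the nonabelian group $SE(2)$. Both act freely and properly. If $a$ is standard Gaussian and independent of $\omega$ and the state, the two pair laws coincide. Thus even the isomorphism type of the group can be lost for a special cost. By Theorem 3.1, arbitrarily small perturbations of the cost restore identifiability.

#### 3.2.2 IDENTIFIABLE CLOSURE

Let $\Theta_{\mathrm{cpt}}$ be the class of models in which a compact Lie group acts smoothly and faithfully, $F=\mathrm{id}$, $\nu$ has full support, and $g$ is independent of $x$ with an arbitrary law $\mu$. Stabilizers are unrestricted.

**Theorem 3.2.** *Let $\theta\in\Theta_{\mathrm{cpt}}$ have a connected group $G$ and $\mu(dg)\propto e^{-c(g)}dg$.*

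*(i) For generic $c$, every $\theta'\in\Theta_{\mathrm{cpt}}$ with $P_{\theta'}=P_\theta$ satisfies $\theta\preceq\theta'$.*

*(ii) For the same costs, suppose that some point has trivial stabilizer in $G$. Then $\theta$ is the unique least model: if $P_{\theta'}=P_\theta$ and $\theta'\preceq\theta$, then $G'=G$ as groups of transformations, and $\mu'=\mu$.*

*(iii) For all $c$ in a neighbourhood of $0$ in $C^\infty(G)$, every closed subgroup $H\subseteq G$ with $H^{(2)}=G^{(2)}$ reproduces $P_\theta$ with some positive density on $H$.*

**Example 3.3 (The closure is needed).** The groups $U(3)$ and $SU(3)$ have the same orbits on pairs in $\mathbb C^3$. Indeed, two vectors have a common orthogonal line, on which the determinant can be corrected. By (iii), for a nonempty open set of costs, pairs generated by $U(3)$ are also generated by $SU(3)$. Hence (i) cannot be strengthened to $G\subseteq G'$.

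### 3.3 PROOF OUTLINES

**Moving many pairs at once.** Two models with the same pair law have the same orbits, and each assigns a label to every pair. Choose $N$ initial and $N$ final states that can all be paired. Because the competitor's transformations form a group, these $2N$ points can be moved so that all $N^2$ of its labels stay fixed.

**Counting Taylor coefficients.** Suppose that the true labels change during this motion. The true cost then supplies $k+1$ freely adjustable Taylor coefficients per pair, where $k=r+1$. The competitor has $k$ constants per pair, together with a bounded number of parameters per point. For large $N$ this is too few to match a generic cost. The true labels must therefore stay fixed too, which forces the two actions to have the same infinitesimal generators.

**Commuting operators.** For Theorem 3.2, any function on pairs that is invariant under the competitor defines an operator commuting with the transition operator and its adjoint. Generic Fourier coefficients force this operator to commute with $G$, apart from finitely many blocks. Applying this to all pointwise powers of the function removes the remaining blocks.

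### 3.4 DISCUSSION

Without a restriction on the policy, the pairs cannot distinguish between free actions with the same orbits. Given any such action and any drift with $F'(x)\in G\cdot F(x)$, the conditional law of $g'=\kappa'(F'(x),y)$ given $x$ is a policy that reproduces the data. Theorem 3.1 says that, for a generic cost, no inequivalent explanation of this kind has finite width, even though its features may be arbitrary smooth functions.

The group structure is also essential. Suppose that $G=\mathbb R^d$ and the policy is positive. The conditional quantile transform relabels the actions in a state-dependent way so that they become uniform and independent of the state. A simple policy therefore does not by itself single out the true labels.

## 4 DOWNSTREAM APPLICATIONS AND LIMITATIONS

Under the hypotheses of Theorem 3.1, fitting the pair law has the following consequences.

- In symmetry-based representation learning, an encoder that is equivariant to the learned action is equivariant to the true one. Product decompositions of the learned group correspond exactly to those of the true group.
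- In imitation from video, action labels are needed only to determine $\alpha$ and $\delta$. For $G=\mathbb R^d$, any $d+1$ labelled transitions with affinely independent actions suffice.
- In world modelling, the fitted model correctly predicts the effect of transferring an action from one state to another, even if the policy never takes that action there.

These are statements about exact distributions. We give no estimation rate or efficient algorithm, and we do not treat observation noise. Stability cannot be expected uniformly in the width, since wide policies can approximate unrestricted ones. The theorems concern generic costs and do not certify a particular one. Finally, stabilizers are treated only for compact groups, without drift or state dependence.

## 5 CONCLUSION

Action labels are generically unnecessary for identifying a continuous symmetry. For free proper actions and finite-width policies, unlabelled pairs determine the group, its nonlinear action, the drift and the policy, up to an isomorphism and a constant offset. For compact groups with stabilizers and state-independent transformations, the corresponding identifiable object is the 2-closure.

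# APPENDIX

## A GENERIC COSTS ON GRIDS

Fix a Lie group $G$ of dimension $d\ge1$, integers $k,s\ge1$, and smooth maps

$$w:G\to\mathbb R^r,\qquad \Psi:\mathbb R^s\times\mathbb R^s\times\mathbb R^r\times\mathbb R^k\to\mathbb R.$$

Put $N=2(dk+s(k+1))+1$. A *grid* is a tuple $(a_1,\dots,a_N,b_1,\dots,b_N)\in G^{2N}$ whose $N^2$ quotients $b_ja_i^{-1}$ are distinct. A coincidence of two quotients expresses one coordinate as a continuous function of the others. Since $d\ge1$, grids form an open dense subset of $G^{2N}$. Fix a countable dense set $\mathcal Q$ of grids.

**Definition A.1.** A function $c\in C^\infty(G)$ is *flexible* if, for some grid in $\mathcal Q$, there are

- smooth curves $a_i(t)$ and $b_j(t)$ in $G$ passing through the grid points at $t=0$,
- smooth curves $S_i(t)$ and $T_j(t)$ in $\mathbb R^s$, and
- constants $W_{ij}\in\mathbb R^k$,

such that every curve $q_{ij}(t)=b_j(t)a_i(t)^{-1}$ has $\dot q_{ij}(0)\ne0$ and, for $t$ near $0$,

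$$c(q_{ij}(t))=\Psi\big(S_i(t),T_j(t),w(q_{ij}(t)),W_{ij}\big). \tag{3}$$

**Lemma A.1.** *The flexible functions form a meagre set. For any $c_0\in C^\infty(G)$, any smooth Euclidean embedding $\iota$ and any $D\ge(k+1)N^2$, the polynomials $Q$ of degree at most $D$ for which $c_0+Q\circ\iota$ is flexible form a null set.*

*Proof.* Since $\mathcal Q$ is countable, we may fix the grid. Let $J$ be the product, over its $N^2$ quotients, of the vector spaces of $k$-jets (Taylor polynomials of order $k$) of real functions at those points. Let $\mathsf j(c)\in J$ collect the jets of $c$.

Let $\mathcal P$ be the manifold of choices of the $k$-jets at $0$ of $a_i,b_j,S_i,T_j$ and of the constants $W_{ij}$, subject to the open condition $\dot q_{ij}(0)\neq0$ for all $i,j$. The points $a_i(0),b_j(0)$ are fixed, so

$$\dim\mathcal P=2N\big(dk+s(k+1)\big)+kN^2<(k+1)N^2. \tag{4}$$

Differentiating (3) at $0$ to orders $0,\dots,k$ gives

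$$\mathsf A(p)\,\mathsf j(c)=\mathsf b(p),\qquad p\in\mathcal P.$$

Here $\mathsf A(p):J\to\mathbb R^{(k+1)N^2}$ is linear, and both $\mathsf A$ and $\mathsf b$ are smooth in $p$ and independent of $c$.

Each $\mathsf A(p)$ is surjective. Indeed, since $\dot q_{ij}(0)\ne0$, there are local coordinates in which $q_{ij}(t)=(t,0,\dots,0)$. Polynomials in the first coordinate realize any $k+1$ derivatives along this curve, and different pairs $(i,j)$ use different factors of $J$.

It follows that $\{(p,z)\in\mathcal P\times J:\mathsf A(p)z=\mathsf b(p)\}$ is a smooth manifold of dimension

$$\dim\mathcal P+\dim J-(k+1)N^2<\dim J.$$

Its projection to $J$ is therefore a countable union of compact null sets $C_n$. Every $c$ that is flexible on this grid has $\mathsf j(c)\in\bigcup_nC_n$.

Next, $Q\mapsto\mathsf j(Q\circ\iota)$ maps the polynomials of degree at most $D$ onto $J$. To see this, choose one of the $N^2$ points. For each other point, take an affine function that vanishes there but not at the chosen point, and raise it to the power $k+1$. The product of these functions has zero $k$-jet at every other point and is nonzero at the chosen one. Multiplying by a polynomial of degree at most $k$ produces any prescribed jet at the chosen point. The total degree is less than $(k+1)N^2$.

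In particular, $\mathsf j:C^\infty(G)\to J$ is a continuous linear surjection onto a finite-dimensional space, and so is open. Each $\mathsf j^{-1}(C_n)$ is thus closed and nowhere dense. The second claim follows because the preimage of a null set under a surjective affine map between finite-dimensional spaces is null. ∎

## B GENERIC FOURIER COEFFICIENTS

Let $G$ be a compact connected Lie group. Choose one irreducible unitary representation from each of its countably many equivalence classes. We use the Peter–Weyl theorem, Schur orthogonality and the classification into real, complex and quaternionic types (Bröcker and tom Dieck, 1985, Chapters II and III). By that classification, if $\rho$ has dimension $n$, then in a suitable orthonormal basis the real span of $\rho(G)$ is $M_n(\mathbb R)$, $M_n(\mathbb C)$ or the standard copy of $M_{n/2}(\mathbb H)$.

**Lemma B.1.** *For generic $c$, the function $m=e^{-c}$ has the following property. For all but finitely many pairs $(\rho_1,\rho_2)$, every matrix $B$ with*

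$$B\hat m(\rho_2)=\hat m(\rho_1)B,\qquad B\hat m(\rho_2)^*=\hat m(\rho_1)^*B \tag{5}$$

*is an intertwiner, meaning that $B\rho_2(g)=\rho_1(g)B$ for all $g$.*

*Proof.* We exclude the pairs in which $\rho_1=\rho_2$ is quaternionic of dimension two. Such a representation is determined by its differential, a surjection $\mathfrak g\to\mathfrak{su}(2)$. This map kills the centre and all but one simple ideal of $\mathfrak g$. Since all automorphisms of $\mathfrak{su}(2)$ are inner, only finitely many pairs are excluded.

For each remaining pair, we first find a smooth real function $m_1$, not necessarily positive, for which all solutions of (5) are intertwiners.

Suppose that $\rho_1\ne\rho_2$, and let $\chi$ be the character of $\rho_1$. Put $m_1=z\bar\chi+\bar z\chi$, with $z=i$ if $\rho_2\cong\bar\rho_1$ and $z=1$ otherwise. Then $\hat m_1(\rho_1)$ and $\hat m_1(\rho_2)$ are scalar matrices with different scalars, so (5) forces $B=0$.

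Suppose that $\rho_1=\rho_2=\rho$. The matrices $\hat m_1(\rho)$ form a real subspace, which contains every $\rho(g)$ by approximation of point masses. They therefore fill the real span of $\rho(G)$, which we write as $M_l(\mathbb F)$. With $E_{ab}$ denoting matrix units, put

$$Z_1=\operatorname{diag}(1,\dots,l),\qquad Z_2=\sum_{a<l}(E_{a,a+1}-E_{a+1,a}).$$

If $\mathbb F=\mathbb H$, then $l\ge2$, and we add $\mathbf iE_{11}+\mathbf jE_{22}$ to $Z_2$. Choose $m_1$ with $\hat m_1(\rho)=Z_1+Z_2$.

Since $Z_1$ is self-adjoint and $Z_2$ is skew-adjoint, a solution of (5) commutes with both. The real algebra they generate contains each $E_{aa}$, as a polynomial in $Z_1$, and hence all matrix units. In the quaternionic case it also contains $\mathbf iE_{11}$ and $\mathbf jE_{22}$, so it is all of $M_l(\mathbb H)$. In every case its complex span is the full matrix algebra, and $B$ is scalar.

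Intertwiners always solve (5). The absence of other solutions is thus equivalent to the nonvanishing of at least one minor of a fixed size in this linear system, which is an open condition on $c$. The minors are homogeneous polynomials in real-linear functionals of $m$, and one of them is nonzero at $m_1$. Along $m+tm_1$, that minor is a nonzero polynomial in $t$. The costs $-\log(m+tm_1)$ therefore satisfy the condition for all small $t\ne0$, which proves density. Intersecting over the countably many pairs proves the lemma. ∎

## C PROOFS

### C.1 PROOF OF THEOREM 3.1

For a width $r$ and a competing head $\Phi'$, put $k=r+1$ and $s=2r+1$. We pad features with unused coordinates so that both models have width $r$. For $S=(v,v',\zeta)$ and $T=(\tilde v,\tilde v',\tilde\zeta)$ in $\mathbb R^s$, and $W=(W_0,W_1)\in\mathbb R\times\mathbb R^r$, define

$$\Psi(S,T,\omega,W)=\Phi(v,\tilde v,\omega)+W_0-\Phi'(v',\tilde v',W_1)-\tilde\zeta. \tag{6}$$

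There are countably many choices of $r$ and $\Phi'$. By Lemma A.1, both parts of the theorem follow from this claim: *if $P_{\theta'}=P_\theta=:P$ and $c$ is not flexible for $(w,\Psi)$, then $\theta'\sim\theta$.*

**Matching the supports.** The map $(x,g)\mapsto(x,g\cdot F(x))$ embeds $X\times G$ as the closed submanifold

$$R=\{(x,y):(F(x),y)\in E\}.$$

Its inverse is $(x,y)\mapsto(x,\gamma(x,y))$, where $\gamma(x,y)=\kappa(F(x),y)$ is the true label. Let $R_0$ be the image of $\Omega$. Define $R'$, $R_0'$ and $\gamma'$ in the same way.

Since $\nu$ has full support and the policy is positive on $\Omega$, the support of $P$ is the closure of $R_0$. It is also the closure of $R_0'$. Hence $R_0\subseteq R'$ and $R_0'\subseteq R$. These manifolds therefore have equal dimensions, and $M=R_0\cap R_0'$ is open in both $R$ and $R'$. We have $P(M)=1$, so by coverage both coordinate projections of $M$ are dense in $X$.

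**Matching the orbits.** For $(x,y)\in M$, the slice $\{\tilde y:(x,\tilde y)\in M\}$ is a neighbourhood of $y$ in both $G\cdot y$ and $G'*y$. The two orbits thus have the same tangent space at a dense set of points, and by continuity at every point. The quotient map $X\to X/G$ then has zero differential along each connected $G'$-orbit, and is constant on it. By symmetry, the two actions have the same orbits.

For a dense set of $x$ we have $(F(x),F'(x))\in E$. Since $E$ is closed, this holds for all $x$, and $R=R'$.

**Matching the densities.** For each $y$ there is a unique linear isomorphism $A(y):\mathfrak g'\to\mathfrak g$ such that

$$\frac{d}{dt}\Big|_{0}\exp(t\eta)*y=\frac{d}{dt}\Big|_{0}\exp\big(tA(y)\eta\big)\cdot y\qquad(\eta\in\mathfrak g'). \tag{7}$$

It depends smoothly on $y$.

Push right Haar measure forward under $g\mapsto g\cdot y$. By right invariance, the resulting measure $\lambda$ on the orbit does not depend on the base point. Define $\lambda'$ similarly. Taking $y$ itself as the base point shows that $d\lambda'/d\lambda=e^{\zeta(y)}$, where $\zeta=-\log|\det A|$ and the determinant refers to the two Haar volume elements.

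The first marginal of $P$ gives $\nu'=\nu$. On $M$, the density of $P$ with respect to $\nu(dx)\lambda(dy)$ is both $\pi(\gamma\mid x)$ and $\pi'(\gamma'\mid x)e^{\zeta(y)}$. These functions are continuous and the reference measure has full support, so they agree throughout $M$. Put $S=(u,u',\zeta)$ and $W=(c',w')$. Equations (2) and (6) give

$$c(\gamma(x,y))=\Psi\big(S(x),S(y),w(\gamma(x,y)),W(\gamma'(x,y))\big)\qquad\text{on }M. \tag{8}$$

**Moving pairs with fixed competing labels.** Let $M^\circ$ consist of the pairs in $M$ at which $dF(x)$ and $dF'(x)$ are both invertible. The first projection of $M$ is an open map, so $M^\circ$ is open and dense in $M$. In particular, both projections of $M^\circ$ are dense in $X$. We claim that

$$\ker d\gamma'\subseteq\ker d\gamma\qquad\text{on }M^\circ. \tag{9}$$

Fix $(x_0,y_0)\in M^\circ$. Since $\gamma'$ is a submersion, every vector in $\ker d\gamma'$ at this point is the velocity of a curve $(x_0(t),y_0(t))$ on which $\gamma'$ is constant. Let $O$ be the orbit of $y_0$, and define

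$$\tau_t(h*y_0)=h*y_0(t)\qquad(h\in G').$$

This map sends $O$ to the orbit of $y_0(t)$ and commutes with $G'$. Recall that $F^{-1}(O)=F'^{-1}(O)$. For $x$ near $x_0$ in this set and for $y\in O$, use the local inverse of $F'$ to define

$$x(t)=F'^{-1}\big(\tau_t(F'(x))\big),\qquad y(t)=\tau_t(y).$$

At $(x_0,y_0)$ this recovers the original curve. For every such $x$ and $y$, the pair $(x(t),y(t))$ lies in $R$, and

$$\gamma'(x(t),y(t))=\kappa'\big(\tau_tF'(x),\tau_ty\big)=\gamma'(x,y). \tag{10}$$

The true label factors as

$$\gamma(x(t),y(t))=b_y(t)\,a_x(t)^{-1},$$

where $a_x(t)=\kappa(y_0(t),F(x(t)))$ and $b_y(t)=\kappa(y_0(t),y(t))$.

**The true labels stay fixed.** Suppose that $\gamma(x_0(t),y_0(t))$ has nonzero velocity at $0$. By continuity, there are neighbourhoods $U$ of $x_0$ in $F^{-1}(O)$ and $V$ of $y_0$ in $O$ such that $U\times V\subseteq M$ and $\gamma(x(t),y(t))$ has nonzero velocity at $0$ for all $(x,y)\in U\times V$.

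Since $F$ is a local diffeomorphism at $x_0$, we may take $U$ small enough that $\{a_x(0):x\in U\}$ is open in $G$. The set $\{b_y(0):y\in V\}$ is open as well. We can therefore choose $x_1,\dots,x_N\in U$ and $y_1,\dots,y_N\in V$ whose points $a_{x_i}(0),b_{y_j}(0)$ form a grid in $\mathcal Q$.

For small $t$, all the pairs $(x_i(t),y_j(t))$ remain in $M$. Set

$$S_i(t)=S(x_i(t)),\qquad T_j(t)=S(y_j(t)),\qquad W_{ij}=W(\gamma'(x_i,y_j)).$$

By (10), equation (8) becomes (3). Thus $c$ is flexible, a contradiction. This proves (9).

**Identifying the group.** By (9) and the local form of a submersion, near each $(x_0,y_0)\in M^\circ$ we can write $\gamma=f\circ\gamma'$ with $f$ smooth.

Keep $x$ fixed and move $y$ along $\exp(t\eta)*y$. The competing label becomes $\exp(t\eta)\gamma'$. By (7), the velocity of the true label is the right translate of $A(y)\eta$ by $\gamma$. Hence

$$A(y)\eta=\frac{d}{dt}\Big|_0 f\big(\exp(t\eta)\gamma'\big)\,f(\gamma')^{-1}.$$

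The right side depends on $(x,y)$ only through $\gamma'$. The fibre of $\gamma'$ through $(x_0,y_0)$ is the graph of $x\mapsto\gamma'(x_0,y_0)*F'(x)$, which is a local diffeomorphism at $x_0$. Thus $A$ is constant near $y_0$. Such points $y_0$ are dense, so $dA=0$ everywhere. Since $X$ is connected, $A$ is constant.

The two vector fields in (7) are now generators of one-parameter subgroups, and they have the same flow:

$$\exp(t\eta)*y=\exp(tA\eta)\cdot y.$$

Connected Lie groups are generated by their one-parameter subgroups, so $G$ and $G'$ define the same group of transformations. The resulting group isomorphism is $\alpha(g')=\kappa(y,g'*y)$ for any fixed $y$. It is smooth, and so is its inverse, by the same formula with the roles exchanged.

**Identifying the drift and the policy.** Put $\delta(x)=\kappa(F(x),F'(x))$. From $y=\gamma'*F'(x)$ we obtain

$$\gamma(x,y)=\alpha(\gamma'(x,y))\,\delta(x).$$

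The fibres of $\gamma'$ are graphs over $x$, so (9) gives $d\delta=0$ on a dense set. Hence $\delta$ is constant, $F'=\delta\cdot F$, and $\gamma=\alpha(\gamma')\delta$ on $R$. Under $P$, the laws of $(x,\gamma)$ and $(x,\gamma')$ are the state-action laws of the two models. Therefore $\theta'\sim\theta$. ∎

### C.2 PROOF OF THEOREM 3.2

For (i) and (ii), let $c$ satisfy Lemma B.1 and suppose that $P_{\theta'}=P_\theta$.

**Matching orbits and invariant measures.** For every bounded continuous $f$,

$$Kf(x):=\int f(g\cdot x)\,\mu(dg)=\int f(h*x)\,\mu'(dh). \tag{11}$$

This holds for $\nu$-almost every $x$, and hence for every $x$ by continuity and full support. Comparing the supports of the two measures gives $G\cdot x=(\operatorname{supp}\mu')*x$.

Each element of $\operatorname{supp}\mu'$ is thus a bijection that sends every $G$-orbit into itself, and so its inverse does too. The closed subgroup $H'$ generated by $\operatorname{supp}\mu'$ therefore has exactly the same orbits on $X$ as $G$.

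Let $\sigma$ be the $H'$-invariant probability measure on an orbit $O$. By (11), it is stationary for $K$. For continuous $f$, the function $\phi(g)=\int f(g\cdot x)\,\sigma(dx)$ then satisfies

$$\phi(g)=\int\phi(g\tilde g)\,\mu(d\tilde g).$$

Since $\mu$ has full support, evaluating at a maximum shows that $\phi$ is constant. Hence $\sigma$ is also $G$-invariant, and both groups act unitarily on $L^2(O,\sigma)$.

**Invariant kernels.** Fix $x_1,x_2\in X$, with orbits $O_1,O_2$ and invariant measures $\sigma_1,\sigma_2$. Let $a$ be a continuous real function on $O_1\times O_2$ that is invariant under the diagonal action of $H'$. The operator

$$L_a:L^2(O_2)\to L^2(O_1),\qquad L_af(x)=\int a(x,y)f(y)\,\sigma_2(dy),$$

commutes with $H'$. By (11), it commutes with $K$ and with $K^*$.

Decompose both spaces into irreducible $G$-subspaces. These consist of continuous functions, and each type has finite multiplicity. On a subspace of type $\rho$, the operator $K^*$ is $\hat m(\rho)/\int m$, where $m=e^{-c}$. Every block of $L_a$ therefore satisfies (5). By Lemma B.1, all blocks outside a finite set are $G$-intertwiners, and this finite set does not depend on $a$.

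Subtracting the exceptional blocks gives $a=a_0+a_1$, where $a_1$ lies in a fixed finite-dimensional space of continuous functions. The continuous kernel $a_0$ defines an operator that commutes with $G$, so $a_0$ is $G$-invariant.

**Removing the exceptional blocks.** It follows that all the functions

$$\phi_a(g)=a(g\cdot x_1,g\cdot x_2)$$

lie in one finite-dimensional space. Every pointwise power of $a$ is again continuous and $H'$-invariant. The powers of $\phi_a$ are therefore linearly dependent, so $\phi_a$ takes finitely many values. Since $G$ is connected, $\phi_a$ is constant.

Fix a metric on $X$ and apply this to

$$a(x,y)=\min_{h\in H'}\big[\operatorname{dist}(h*x,x_1)+\operatorname{dist}(h*y,x_2)\big].$$

This function vanishes exactly on the $H'$-orbit of $(x_1,x_2)$. That orbit therefore contains the $G$-orbit of $(x_1,x_2)$. Since $H'\subseteq G'$, this proves (i).

**Uniqueness of the least model.** Let $x_0$ have trivial stabilizer in $G$, and suppose that $\theta'\preceq\theta$. Lemma 2.1 gives $G'\subseteq G^{(2)}=G$. The group $G'$ is transitive on the free orbit $G\cdot x_0$, so $G'=G$. Equation (11) at $x_0$ then gives $\mu'=\mu$. This proves (ii).

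**Subgroups with the same closure.** Let $H\subseteq G$ be closed, with $H^{(2)}=G^{(2)}$. Let $\Lambda$ be the set of irreducible representations of $G$ that occur in $L^2(O)$ for some orbit $O$. It contains the trivial representation and is closed under conjugation.

An $H$-intertwiner between irreducible $G$-subspaces of $L^2(O_2)$ and $L^2(O_1)$ has a continuous $H$-invariant kernel. The two groups have the same orbits on pairs, so this kernel is $G$-invariant. By Schur's lemma, the members of $\Lambda$ remain irreducible and pairwise inequivalent on $H$.

Now normalize $m=e^{-c}/\int e^{-c}$. The Fourier series of a smooth function on $G$ converges absolutely, and $m\mapsto\sum_\rho\dim(\rho)\|\hat m(\rho)\|_{\mathrm{tr}}$ is a continuous seminorm on $C^\infty(G)$ (Sugiura, 1971). For all $c$ in a neighbourhood of $0$ we therefore have

$$\sum_{\rho\ \mathrm{nontrivial}}\dim(\rho)\,\|\hat m(\rho)\|_{\mathrm{tr}}<1.$$

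Define on $H$

$$m'(h)=\sum_{\rho\in\Lambda}\dim(\rho)\operatorname{tr}\big(\hat m(\rho)\rho(h)^*\big).$$

The series converges uniformly. Its sum is real because conjugate representations give conjugate terms, and positive because the trivial term equals $1$. Schur orthogonality on $H$ gives

$$\int_Hm'(h)\rho(h)\,dh=\hat m(\rho)\qquad(\rho\in\Lambda).$$

In particular, $m'$ is a probability density. The transition operators of $(G,m)$ and $(H,m')$ agree on every irreducible subspace of every $L^2(O)$, and hence on all continuous functions on each orbit. With the same $\nu$, the two models have the same pair law. This proves (iii). ∎
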